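\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Moment Inequality Derived from\\ the Binomial Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the known inequality
$$
 \E|X-Y|^\alpha\le \E|X+Y|^\alpha
$$
for i.i.d.\ real random variables having a finite absolute moment of order
$\alpha\in(0,2]$. The two-squares identity and the binomial series turn the
difference of the two sides into a sum of squares. No integral representation,
characteristic function or Gaussian process is involved. The same argument
works for the Euclidean norm in $\R^d$.
\end{abstract}

\section{Introduction}

Take a real random variable $X$ and an independent copy $Y$ of it. If
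$0<\alpha\le2$ and $\E|X|^\alpha<\infty$, then
\begin{equation}\label{main}
 \E|X-Y|^\alpha\le \E|X+Y|^\alpha .
\end{equation}
This is the main result of Lifshits and Tyurin \cite{LT}, who deduced it from
the existence of a bifractional Brownian motion. It had been obtained earlier,
also for vectors, by Buja, Logan, Reeds and Shepp \cite{BLRS}. For $\alpha=1$
there is an elementary explanation, namely
\[
 \E|X+Y|-\E|X-Y|=2\int_0^\infty\left[\P(X>r)-\P(X<-r)\right]^2dr ,
\]
and both \cite{LT} and \cite{LST} remark on the lack of a comparable approach
to general $\alpha$.

The simplest earlier proof that we know is the one of Lifshits, Schilling and
Tyurin \cite{LST}, specialized to powers. One establishes the
L\'evy--Khintchine representation
\begin{equation}\label{LK}
 |x|^\alpha=C_\alpha\int_0^\infty\frac{1-\cos tx}{t^{1+\alpha}}\,dt,
 \qquad 0<\alpha<2,
\end{equation}
with $0<C_\alpha<\infty$, expresses both moments through the characteristic
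function $\varphi$ of $X$, and uses $\mathrm{Re}\,\varphi^2\le|\varphi|^2$. The
exponent $\alpha=2$, at which the integral diverges, is handled separately.
A second proof in \cite{LT} starts from a similar integral of $1-e^{-tx^2}$ and
then expands the exponential in a series. These two methods apply to wider
classes of functions (negative definite and Bernstein functions), which we do
not consider here. There is also an argument by translation and induction for
finite sums, known from Problem~2 of IMO 2021 (see \cite{Sage}), but it needs
concavity on $[0,\infty)$ and so stops at $\alpha=1$.

Our simplification is to dispense with the integral representation altogether.
We expand $|x\pm y|^\alpha$ directly, using Diophantus' two-squares identity
\begin{equation}\label{two}
 (1+x^2)(1+y^2)=(x\pm y)^2+(1\mp xy)^2 .
\end{equation}
The whole proof is one application of the binomial series followed by
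$\E f(X)f(Y)=[\E f(X)]^2$. It treats all $\alpha\in(0,2]$ at once.

The ingredients have precedents. Expansion into products $f(X)f(Y)$ is the last
step in the proof of \cite[Theorem 2]{LT}. Alpay and Levanony
\cite[Theorem~4.1]{AL} obtain an expansion of $|x-y|^\alpha$ whose denominators
are powers of $x^2+y^2$. These do not factor, and positivity is again proved by
an integral. On spheres, reading positivity from the signs of Taylor
coefficients goes back to Schoenberg \cite{Sch}; see Tan \cite{Tan} for its use
with powers of distances. Geometrically, (\ref{two}) carries that idea to the
line by stereographic projection. We have not seen (\ref{main}) proved in this
way before.

\section{Main result}

\begin{theorem}\label{t1}
If $X,Y$ are i.i.d.\ real random variables, $0<\alpha\le2$ and
$\E|X|^\alpha<\infty$, then $\E|X-Y|^\alpha\le\E|X+Y|^\alpha$.
\end{theorem}

\begin{proof}
Put $\beta=\alpha/2\in(0,1]$ and $W=(1+X^2)(1+Y^2)$. The binomial series
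\begin{equation}\label{bin}
 (1-t)^\beta=1-\sum_{n=1}^\infty c_nt^n,\qquad
 c_n=\frac{\beta}{n!}\prod_{j=1}^{n-1}(j-\beta),
\end{equation}
has $c_n\ge0$. It holds for $0\le t<1$ and, by monotone convergence, for $t=1$,
so $\sum c_n=1$. By (\ref{two}), the numbers $t=(1\mp XY)^2/W$ lie in $[0,1]$
and satisfy $W^\beta(1-t)^\beta=|X\pm Y|^\alpha$. Hence
\[
 |X+Y|^\alpha-|X-Y|^\alpha
 =\sum_{n=1}^\infty c_nW^{\beta-n}\left[(1+XY)^{2n}-(1-XY)^{2n}\right].
\]
We may take expectations term by term, since the $n$-th term is at most
$c_nW^\beta$ in absolute value and $\E W^\beta=[\E(1+X^2)^\beta]^2<\infty$.
The bracket is a polynomial in $XY$ with nonnegative coefficients, and for
$0\le k\le 2n$,
\[
 \E\left[W^{\beta-n}(XY)^k\right]
 =\left(\E\left[X^k(1+X^2)^{\beta-n}\right]\right)^2\ge0 ,
\]
the expectations being finite because $|X|^k\le(1+X^2)^n$. So every term has
nonnegative expectation.
\end{proof}

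\section{Extensions and a counterexample}

Nothing in this section is needed for Theorem~\ref{t1}. Write
$m_{n,k}=\E[X^k(1+X^2)^{\beta-n}]$. Under the assumptions of the theorem, the
proof gives the exact formula
\begin{equation}\label{sos}
 \E|X+Y|^\alpha-\E|X-Y|^\alpha
 =2\sum_{n=1}^\infty c_n
 \sum_{\substack{0<k<2n\\ k\ \mathrm{odd}}}\binom{2n}{k}\,m_{n,k}^2 .
\end{equation}
For $\alpha=2$ only the term $n=1$ remains, and it equals $4(\E X)^2$.
\medskip

The formula also shows what goes wrong just beyond $\alpha=2$. Let
$2<\alpha\le4$. Then $c_2<0$ and $c_n\le0$ for all $n\ge2$. Monotone convergence
again extends (\ref{bin}) to $t=1$ and gives $\sum|c_n|=2\beta-1<\infty$, so
(\ref{sos}) holds for bounded $X$ with the same proof. Let $X$ take the values
$1$ and $-2$ with probabilities $p$ and $1-p$, where $p\in(0,1)$ is determined by
\[
 2^{\beta-1}p=2\cdot5^{\beta-1}(1-p)=:a .
\]
Then $m_{1,1}=0$ and $m_{2,1}=a/2-a/5\ne0$. The right side of (\ref{sos}) is
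therefore negative, and (\ref{main}) is false for this $X$. Counterexamples for
every finite $\alpha>2$ are given in \cite{LT}.
\medskip

Finally, the Euclidean version of (\ref{main}), due to \cite{BLRS}, comes from
the same expansion.

\begin{theorem}
If $X,Y$ are i.i.d.\ random vectors in $\R^d$ with the Euclidean norm,
$0<\alpha\le2$ and $\E\|X\|^\alpha<\infty$, then
$\E\|X-Y\|^\alpha\le\E\|X+Y\|^\alpha$.
\end{theorem}

\begin{proof}
Keep $\beta$ and $c_n$ as in the proof of Theorem~\ref{t1}, and put
\[
 W=(1+\|X\|^2)(1+\|Y\|^2),\qquad
 T_\pm=1+\|X\|^2\|Y\|^2\pm2\langle X,Y\rangle .
\]
Then $W=\|X\pm Y\|^2+T_\mp$ and $T_\pm\ge(1-\|X\|\,\|Y\|)^2\ge0$. Applying
(\ref{bin}) with $t=T_\mp/W\in[0,1]$ and taking expectations term by term as
before, we get
\[
 \E\|X+Y\|^\alpha-\E\|X-Y\|^\alpha
 =\sum_{n=1}^\infty c_n\,\E\left[W^{\beta-n}\left(T_+^n-T_-^n\right)\right].
\]
The difference $T_+^n-T_-^n$ is a polynomial with nonnegative coefficients, of
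degree at most $n$, in $\|X\|^2\|Y\|^2$ and $X_1Y_1,\dots,X_dY_d$. It is thus a
nonnegative linear combination of finitely many products $q(X)q(Y)$, where $q$
is a real polynomial with $|q(x)|\le(1+\|x\|^2)^n$. For each of them,
\[
 \E\left[W^{\beta-n}q(X)q(Y)\right]
 =\left(\E\left[q(X)(1+\|X\|^2)^{\beta-n}\right]\right)^2\ge0 . \qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{AL} D.~Alpay, D.~Levanony, On the reproducing kernel Hilbert spaces
associated with the fractional and bi-fractional Brownian motions,
arXiv:0705.2863 (2007).

\bibitem{BLRS} A.~Buja, B.~F.~Logan, J.~A.~Reeds, L.~A.~Shepp, Inequalities and
positive-definite functions arising from a problem in multidimensional scaling,
\emph{Ann. Statist.} 22 (1994), 406--438.

\bibitem{LST} M.~Lifshits, R.~L.~Schilling, I.~Tyurin, A probabilistic
inequality related to negative definite functions, arXiv:1205.1284 (2012).

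\bibitem{LT} M.~Lifshits, I.~Tyurin, An inequality related to bifractional
Brownian motion, arXiv:1105.4214 (2011).

\bibitem{Sage} M.~Sage, Une majoration ``moins ou plus'' sym\'etrique
(IMO21 Pb2), online note, August 2021.

\bibitem{Sch} I.~J.~Schoenberg, Positive definite functions on spheres,
\emph{Duke Math. J.} 9 (1942), 96--108.

\bibitem{Tan} Y.~S.~Tan, Energy optimization for distributions on the sphere
and improvement to the Welch bounds, arXiv:1612.06343 (2016).

\end{thebibliography}

\end{document}
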